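# Tight Exponents for Backtracking Search on Encodings of All-Different

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound and range encodings of *all-different* post one cardinality constraint for each interval of values. We determine how much search they leave to a backtracking solver that branches optimally, propagates cardinality constraints natively, and does not learn. With intervals of size at most $k$, the smallest search tree for $n$ pigeons and $n-1$ holes has $2^{E(n,k)\pm O(\log^2 n)}$ leaves. The function $E$ is explicit, and equals $2(n-k)$ when $n/k$ is a power of two. For unsatisfiable constraints on $n$ variables with arbitrary domains, the worst case is $4^{n-o(n)}$ for *all-different* and $2^{n-o(n)}$ for *permutation*, even when all intervals are posted. The lower bounds permit branching on any property of a single variable or a single value. They also show that the binary pigeonhole principle with $n$ pigeons and $n-1$ holes has tree-like resolution size $4^n/n^{\Theta(\log n)}$.

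**Keywords:** answer set programming, decomposition, backtracking, proof complexity

## 1 Introduction

A global constraint can be given to an Answer Set Programming (ASP) solver by translating it into a logic program. Such translations are usually compared by the consistency that unit-propagation achieves. Building on Bessiere et al. (2009a), Drescher and Walsh (2010) encoded *all-different* so that unit-propagation achieves bound consistency (encoding $B$) or range consistency (encoding $R$). They also considered cheaper variants $B_k$ and $R_k$, which detect Hall intervals of size at most $k$, and an additional rule for *permutation*. Domain consistency is out of reach for unit-propagation on polynomially many clauses (Bessiere et al. 2009b), so some work has to be left to search.

Consistency alone does not measure this work, because an encoding also supplies the atoms on which a solver branches. The support encoding $S$ and the encoding $B_1$ both say only that no value is used twice. Yet Drescher and Walsh report 46.5 seconds for $S$ and 3.5 seconds for $B_1$ on eleven pigeons, with further gains as $k$ grows. Their solver combines several effects, including learning. We isolate two of them. How much can the best possible branching gain from the atoms of a translation, and what is each further size of Hall interval worth?

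Proof complexity gives partial answers. Branching on individual values takes $2^{\Theta(n\log n)}$ steps on the pigeonhole principle (Iwama and Miyazaki 1999; Dantchev and Riis 2001; Beyersdorff et al. 2010). The closest result to ours is due to Dantchev et al. (2020, Theorem 5.9), who show that branching on the bits of a value takes $2^{\Theta(n)}$ steps. Their lower bound exhibits a subtree of size $2^n$. Their upper bound repeatedly halves the holes, which costs about $4^n$. To our knowledge, the base was not known even for this encoding.

This paper determines the exponent for backtracking without learning, with cardinality constraints propagated natively.

* On $n$ pigeons and $n-1$ holes, the optimal search tree for $B_k$ or $R_k$ has size $2^{E(n,k)\pm O(\log^2 n)}$ for every $1\le k<n$ (Theorem 3). Halving is optimal up to this error.
* The lower bound survives arbitrary domain splits, channelling to a dual model, and auxiliary atoms private to the at-most-one constraint of a pigeon or a hole (Theorem 2, Corollary 1).
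* On arbitrary domains, larger intervals do not improve the worst-case base. It is 4 for *all-different* and 2 for *permutation* (Theorems 4 and 5).

The lower bounds come from one argument, which counts matchings in a shrinking unsatisfiable subproblem. Its key step is to discard small Hall sets before the solver can exploit them. After that, no single decision can cut the subproblem by more than half.

Section 2 fixes the encodings and the model of search. Section 3 develops the general bounds, Section 4 applies them, and Section 5 concludes.

## 2 Background

### 2.1 Nogoods and Search Trees

An *assignment* is a set of signed literals $\mathbf Ta$ or $\mathbf Fa$ over propositions $a$. A *nogood* is a set of signed literals that no solution may contain. If an assignment contains all but one literal of a nogood, *unit-propagation* adds the complement of the remaining literal. It reports a *conflict* when the assignment contains a whole nogood.

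Our programs have no positive loops, so we identify them with the nogoods of their completions. The propositions are atoms and rule bodies. A choice rule leaves its atoms unconstrained, and an integrity constraint contributes the nogood formed by its literals. A cardinality constraint $\leftarrow c\,\{\dots\}$ is treated *natively*: it contributes one nogood for each choice of $c$ literals, and no new propositions.

Consider a binary tree in which each inner node branches on a proposition. Each node carries the assignment made on the path to it. The tree is a *search tree* if unit-propagation yields a conflict at every leaf. It is a *decision tree* if the assignment at every leaf already contains a nogood. Its *size* is its number of leaves. Search trees describe backtracking without learning, and decision trees correspond to tree-like resolution refutations.

With $p$ propositions, a search tree of size $N$ gives a decision tree of size at most $(p+1)N$. To see this, replace each propagation step at a leaf by a branch, one child of which contains a nogood. Lower bounds for decision trees therefore transfer to search trees, up to a polynomial factor when $p$ is polynomial.

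### 2.2 Encodings of All-Different

Let $v_1,\dots,v_n$ be variables with non-empty domains $D_v\subseteq[1,d]$. The *all-different* constraint requires them to take distinct values. It is a *permutation* constraint if $d=n$. A set $I$ of values is *overfull* if it contains the domains of more than $|I|$ variables. It is *underfull* if it meets the domains of fewer than $|I|$ variables. By Hall's (1935) theorem, *all-different* is unsatisfiable iff some set is overfull.

We recall the encodings of Drescher and Walsh (2010). The atom $b(v,i)$ stands for $v\le i$, and $r(v,l,u)$ for $v\in[l,u]$. The *bound encoding* represents each variable by

$$
\begin{aligned}
\{b(v,1),\dots,b(v,d)\}&\leftarrow\\
&\leftarrow b(v,i),\ \mathit{not}\ b(v,i+1)\\
&\leftarrow \mathit{not}\ b(v,d)\\
r(v,l,u)&\leftarrow \mathit{not}\ b(v,l-1),\ b(v,u).
\end{aligned}\tag{1}
$$

We omit two integrity constraints whose propagation the completion already provides. The *range encoding* uses

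$$
\begin{aligned}
r(v,l,u)&\leftarrow \mathit{not}\ r(v,1,l-1),\ \mathit{not}\ r(v,u+1,d)\\
&\leftarrow r(v,l,u),\ \mathit{not}\ r(v,l-1,u)\\
&\leftarrow r(v,l,u),\ \mathit{not}\ r(v,l,u+1).
\end{aligned}\tag{2}
$$

Literals on $b(v,0)$ or on empty intervals are dropped, and the integrity constraints are posted only for indices in $[1,d]$. The original paper displays the last two rules with reversed signs. We follow its text and proofs.

Both encodings express *all-different* by

$$\leftarrow u-l+2\ \{r(v_1,l,u),\dots,r(v_n,l,u)\},\tag{3}$$

and for *permutation* they add

$$\leftarrow d-u+l\ \{\mathit{not}\ r(v_1,l,u),\dots,\mathit{not}\ r(v_n,l,u)\}.\tag{4}$$

The encodings $B$ and $R$ post these rules for all intervals, while $B_k$ and $R_k$ post them for $u-l+1\le k$. A value $i\notin D_v$ is excluded by $\leftarrow r(v,i,i)$.

The *support encoding* $S$ uses atoms $e(v,i)$ for $v=i$. It requires exactly one true atom per variable and at most one per value.

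### 2.3 Local Encodings

Our lower bounds hold for a wider class of encodings. The *value graph* joins each variable to the values in its domain. Values that occur in no domain are omitted.

A proposition is *attached* to a vertex $z$ of this graph by giving it a truth value on every edge at $z$. It thus expresses a property of the value taken by a variable, or of the variable that takes a value. Each proposition is attached to one vertex, with one exception: an *edge proposition* is attached to both ends of an edge, and is true on that edge only.

Let $\mathbf A$ be a set of signed literals. An edge is *allowed at* its end $z$ if it satisfies all literals of $\mathbf A$ attached to $z$. We say that

* $\mathbf A$ *blocks* $z$ if no edge is allowed at $z$;
* $\mathbf A$ *confines* a variable $v$ to $I$ if every edge allowed at $v$ ends in $I$;
* a matching *agrees* with $\mathbf A$ if each of its edges is allowed at both ends.

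Let $\mathcal I$ be a family of sets of values. An encoding is *$\mathcal I$-local* if its propositions can be attached so that each nogood blocks a vertex, or confines $|I|+1$ variables to some $I\in\mathcal I$.

**Example 1.** In $B_k$ and $R_k$, attach each proposition to the variable it mentions, with its intended meaning. Each nogood from (1), (2) or a domain restriction blocks that variable. Each nogood from (3) confines $u-l+2$ variables to $[l,u]$. So these encodings are $\mathcal I$-local for the family of intervals of size at most $k$. Rule (4) adds the complements of these intervals to $\mathcal I$.

## 3 Bounding the Size of Search Trees

### 3.1 The Exponent

Logarithms are binary, and $h$ is the binary entropy function. For reals $x\ge y>0$, choose an integer $j\ge0$ such that $x'=x/2^j$ lies in $[y,2y]$, and put

$$E(x,y)=2(x-x')+x'\,h(y/x').$$

If there are two choices of $j$, they give the same value. The first term will pay for $j$ rounds of halving, and the second for one uneven split.

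**Lemma 1.** *Let $x\ge y\ge z>0$.*

*(a) If $y\ge x/2$, then $E(x,y)=x\,h(y/x)$.*

*(b) $2(x-y)\le E(x,y)\le 2x-y\log3$, with equality on the left if $x/y$ is a power of two.*

*(c) $E(x,y)$ is non-decreasing in $x$ and non-increasing in $y$.*

*(d) $E(x,z)\le E(x,y)+E(y,z)$.*

*Proof.* Part (a) is the case $j=0$. For the other parts, write

$$E(x,y)=2(x-y)+y\,\psi(x/y),$$

where $\psi(2\rho)=\psi(\rho)$ and, for $1\le\rho\le2$,

$$\psi(\rho)=\rho\log\rho-(\rho-1)\log(\rho-1)-2(\rho-1).$$

We have $\psi(1)=\psi(2)=0$, and $\psi'(\rho)=\log\frac{\rho}{\rho-1}-2$ on $(1,2)$. Hence $0\le\psi\le\psi(4/3)=2-\log3$, which gives (b).

The function $E$ is continuous. For $\rho\ge1$ we have $\psi'(\rho)\ge-1$ wherever it exists, so $E$ increases with $x$. For fixed $x'$, the term $h(y/x')$ decreases with $y$, since $y/x'\ge1/2$. This gives (c).

For (d), note that $\rho\ln\frac{\rho}{\rho-1}=\sum_{i\ge1}\rho^{1-i}/i$ is decreasing. Thus $\rho\,\psi'(\rho)$ decreases on $(1,2)$. So $f(\theta)=\psi(2^\theta)$ is concave on $[0,1]$, has period 1, and vanishes at the integers. Let $\alpha,\beta\in[0,1]$. If $\alpha+\beta\le1$, concavity gives $f(\alpha+\beta)\le f(\alpha)+f(\beta)$. If $\alpha+\beta>1$, the same inequality follows by applying this argument to $\theta\mapsto f(1-\theta)$ at $1-\alpha$ and $1-\beta$. Hence $f$ is subadditive, and

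$$z\,\psi(x/z)\le z\,\psi(x/y)+z\,\psi(y/z)\le y\,\psi(x/y)+z\,\psi(y/z).\qquad\square$$

### 3.2 Halving

The upper bounds adapt the halving strategy that Dantchev et al. (2020) use for the binary encoding.

**Lemma 2.** *For every $k\ge1$, the encodings $B_k$ and $R_k$ have a search tree of size at most*

*(a) $(c+3)^6\,2^{E(c,k)}$, if an interval of $c\ge k$ values is overfull;*

*(b) $4^c\,2^{-\frac14\log^2c+O(\log c)}$, if a set of at most $c$ values is overfull;*

*(c) $4^c$, if $d=n$, rule (4) is included, and a set of at most $c$ values is underfull.*

*Proof.* We branch only on atoms $b(v,i)$. In the range encoding, $r(v,1,i)$ plays this role. The completion of (2) makes $r(v,i+1,d)$ propagate as its negation, so all inferences of (1) are available.

The *current domain* of $v$ consists of the values in $D_v$ that satisfy the decisions made so far. For $i\notin D_v$, the atoms $b(v,i-1)$ and $b(v,i)$ propagate as equivalent, reading $b(v,0)$ as false. So, unless it finds a conflict, unit-propagation derives $\mathbf Tr(v,l,u)$ when the current domain lies in $[l,u]$, and $\mathbf Fr(v,i,i)$ when it misses $i$. An overfull interval of size at most $k$ therefore gives a conflict by (3). An underfull singleton gives a conflict by (4).

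Let $X$ be overfull. Divide it into its lowest $a$ values and its highest $a'$ values, where $a+a'=|X|$. Take $|X|+1$ variables with current domains in $X$. Branch on them in turn at the dividing point, until $a+1$ are low or $a'+1$ are high. One of the two parts is then overfull. Each sequence of outcomes extends uniquely to a word with $a+1$ letters "low" and $a'+1$ letters "high". Such a round thus has $\binom{|X|+2}{a+1}$ outcomes.

(a) Choose $j$ with $x'=c/2^j\in[k,2k]$, and perform up to $j$ balanced rounds. After $i$ of them, the overfull interval has at most $\lceil c/2^i\rceil$ values. The number of outcomes is at most

$$\prod_{i<j}2^{c/2^i+3}\le c^3\,2^{2(c-x')}.$$

At most $\lceil x'\rceil\le2k$ values remain. If more than $k$ remain, one round with $a=k$ finishes the search. Its number of outcomes is at most

$$\binom{\lceil x'\rceil+2}{k+1}\le(c+3)^3\binom{\lfloor x'\rfloor}{k}\le(c+3)^3\,2^{x'h(k/x')}.$$

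(b) Perform balanced rounds until a singleton is overfull. Since $\binom mt\le2^m/\sqrt m$, round $i$ has at most $2^{c/2^i+3}(c/2^i)^{-1/2}$ outcomes. The product over $0\le i<\lceil\log c\rceil$ gives the bound.

(c) Divide the underfull set into a lower and an upper half. Branch at the dividing point on every variable whose current domain meets the set. Each variable now meets at most one half, so one half is underfull. Repeating this reaches a singleton after at most $\sum_i(\lceil c/2^i\rceil-1)\le2c$ decisions. $\square$

### 3.3 Critical Graphs

Consider a bipartite graph $G$ with sides $L$ and $K$, where $|L|=m$ and $|K|=m-1$. We call $m$ its *order*. Let $P(G)\le m!$ be the number of matchings that cover $K$, and let $\Gamma_G(U)$ be the neighbourhood of $U$.

The graph is *critical* if $G-x$ has a perfect matching for every $x\in L$. In that case $|\Gamma_G(U)|\ge|U|$ for every proper subset $U$ of $L$. A non-empty set $U\subseteq L$ is *tight* if $|\Gamma_G(U)|=|U|$.

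**Example 2.** Let $D_{v_1}=\{1\}$, and let $v_2,\dots,v_n$ have domain $[1,n-1]$. The value graph is critical of order $n$. The single decision $v_2\le1$ produces a contradiction between just two variables. It exploits the tight set $\{v_1\}$. If we first remove $v_1$ and the value 1, we retain a critical graph of order $n-1$, which survives the opposite decision intact.

Let $F$ be a bipartite graph of order $m$, not necessarily critical. A *core* of $F$ is a critical subgraph $G'$ of some order $m'\ge m/2$, with its larger side inside that of $F$, such that the vertices outside $G'$ have a perfect matching in $F$ and

$$P(F)\le(m-m'+1)!\;P(G').\tag{5}$$

Part (b) of the next lemma uses the alternating-path construction of Dulmage and Mendelsohn (1958).

**Lemma 3.** *Let $G$ be critical of order $m$.*

*(a) If $G$ has a tight set of size at most $m/2$, then it has a core of smaller order.*

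*(b) Otherwise, every graph obtained from $G$ by deleting some, but not all, of the edges at one vertex has a core.*

*Proof.* (a) Let $U$ be tight with $t=|U|\le m/2$, and let $G'=G-U-\Gamma_G(U)$. For $x\in L\setminus U$, a perfect matching of $G-x$ pairs $U$ with $\Gamma_G(U)$. It therefore restricts to a perfect matching of $G'-x$. So $G'$ is critical of order $m-t$, and the vertices outside it have a perfect matching.

A matching that covers $K$ must match $K\setminus\Gamma_G(U)$ within $G'$. This leaves $t+1$ possible partners for the $t$ vertices of $\Gamma_G(U)$. Hence $P(G)\le(t+1)!\,P(G')$.

(b) Let $F$ be the new graph and $z$ the vertex concerned. We first find a matching $\mu$ of $F$ that covers $K$. If $z\in L$, take a perfect matching of $G-z$. If $z\in K$, choose a surviving edge $xz$, take a perfect matching of $G-x$, and rematch $z$ to $x$. Let $x_0$ be the vertex that $\mu$ misses. In the first case, $x_0=z$.

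Let $L'$ consist of the vertices of $L$ reachable from $x_0$ by $\mu$-alternating paths in $F$, including $x_0$. Put $K'=\Gamma_F(L')$ and $m'=|L'|$. The partner of each vertex in $K'$ is reachable, and each vertex of $L'\setminus\{x_0\}$ is reached through its partner. So $\mu$ pairs $K'$ with $L'\setminus\{x_0\}$, and it pairs the vertices outside $L'\cup K'$ with each other. The subgraph $G'$ of $F$ induced by $L'\cup K'$ is critical, because exchanging edges along the path to $x\in L'$ gives a perfect matching of $G'-x$.

Any matching of $F$ that covers $K$ misses just one vertex of $L$. Since $L'$ has only $m'-1$ neighbours, the matching pairs all of $K'$ with vertices of $L'$. The other $m-m'$ vertices on each side are paired with each other. Hence $P(F)\le(m-m')!\,P(G')$.

It remains to show that $m'\ge m/2$, and we may assume $m'<m$. If $z\in K$, then $\Gamma_G(L')\subseteq K'\cup\{z\}$, so $L'$ is tight in $G$. If $z\in L$, then $L'\setminus\{z\}$ is non-empty, because $z$ keeps an edge. Its neighbourhood in $G$ lies in $K'$, so it is tight in $G$. In both cases the hypothesis gives $m'>m/2$. $\square$

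### 3.4 Counting Leaves

We now pass weights down a decision tree, in the spirit of the asymmetric Prover–Delayer games of Beyersdorff et al. (2010). The weights count matchings that miss one vertex. For the pigeonhole principle, these are the critical assignments of Haken (1985).

**Theorem 1.** *Let the value graph be a disjoint union of complete bipartite graphs $H_1,\dots,H_q$, each with sides of sizes $s\ge2$ and $s-1$, and possibly some single edges. In each $H_j$, either side may hold the variables. Every decision tree of size $N$ over attached propositions has a leaf assignment $\mathbf A$ for which there are non-empty subsets $L_j$ of the larger sides of the $H_j$ such that:*

*(i) for every choice of $x_j\in L_j$, some matching agrees with $\mathbf A$ and covers exactly the vertices other than $x_1,\dots,x_q$;*

*(ii) $\displaystyle\log N\ge\sum_{j=1}^qE(s,|L_j|)-q\,(4\log s+2)\log(s+1)$.*

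*Proof.* A *chain* to $m\in[1,s]$ is a sequence of integers $s=m_0>\dots>m_\ell=m$ with $m_{i+1}\ge m_i/2$. Let $W(m)$ be the maximum of $\prod_{i<\ell}(m_i-m_{i+1}+1)!$ over all chains to $m$. Thus $W(s)=1$. For a graph $F$ of order $m$, put

$$w(F)=W(m)\,P(F)/s!.$$

Then $w(H_j)=1$. If $G'$ is a core of $F$ of order $m'$, then $W(m')\ge(m-m'+1)!\,W(m)$. By (5), this gives

$$w(F)\le w(G').\tag{6}$$

*Bounding the weights.* Take a shortest chain that attains $W(m)$. We have $(t+1)!\,(t'+1)!\le(t+t'+1)!$, so merging two steps never decreases the product. Hence no two consecutive steps can be merged, that is, $m_{i+2}<m_i/2$. It follows that $\ell\le2\log s+1$. Using $\binom ab\ge2^{a\,h(b/a)}/(a+1)$ and Lemma 1(a) and (d), we get

$$
w(F)\le\frac{W(m)\,m!}{s!}
=\prod_{i<\ell}\frac{m_i-m_{i+1}+1}{\binom{m_i}{m_{i+1}}}
\le(s+1)^{4\log s+2}\,2^{-E(s,m)}.\tag{7}
$$

*States.* We assign states to some nodes of the tree. A *state* consists of critical subgraphs $G_j\subseteq H_j$ and a perfect matching $M$ of all other vertices. Its *weight* is $\prod_jw(G_j)$. Its *models* are the matchings $M\cup\mu_1\cup\dots\cup\mu_q$, where $\mu_j$ is a matching of $G_j$ that covers its smaller side. We maintain that all models agree with the assignment at the node. At the root, $G_j=H_j$ and the weight is 1.

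Consider an inner node with a state. As long as Lemma 3(a) applies to some $G_j$, replace $G_j$ by the smaller core, and add to $M$ a perfect matching of the discarded vertices. This creates no new models, and by (6) it does not decrease the weight.

The node branches on a proposition attached to a vertex $z$. For an edge proposition in some $H_j$, let $z$ be the end on the smaller side. Every model covers this end, so a model that satisfies the new literal there also satisfies it at the other end. There are two cases.

1. The proposition has the same truth value on all edges at $z$ in $M\cup G_1\cup\dots\cup G_q$. Pass the state to the child with that truth value, or to either child if there is no such edge.
2. Otherwise $z$ lies in some $G_j$, and both truth values occur. Let $F^{\mathbf T}$ and $F^{\mathbf F}$ be obtained from $G_j$ by keeping, at $z$, only the edges with the respective truth value. Every matching of $G_j$ survives in at least one of them, so $w(G_j)\le w(F^{\mathbf T})+w(F^{\mathbf F})$. Both graphs have cores by Lemma 3(b). In each child, replace $G_j$ by the respective core, and extend $M$ by a perfect matching of the discarded vertices in $F^{\mathbf T}$ or $F^{\mathbf F}$.

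In both cases, the models at a child are models at the parent that also agree with the new literal. By (6), the weights passed to the children sum to at least the weight of the parent.

Some leaf therefore has a state of weight at least $1/N$. Let $L_j$ be the larger side of $G_j$ in this state. Then (i) holds because the $G_j$ are critical, and (ii) follows from (7). $\square$

## 4 Applications

### 4.1 Pigeon Hole Problems

We first consider $n$ variables that share a domain of $n-1$ values. The *Pigeon Hole Problem* (PHP) is the case in which this domain is $[1,d]$ with $d=n-1$.

**Theorem 2.** *Let $n\ge2$ variables have a common domain $X$ of size $n-1$. Let $0\le k<n$, and suppose that every $I\in\mathcal I$ with $I\subseteq X$ has at most $k$ elements. Then every decision tree for an $\mathcal I$-local encoding has size at least $2^{E(n,k+1)-O(\log^2n)}$.*

*Proof.* Apply Theorem 1 with $q=1$ and $s=n$. By Lemma 1(c), it suffices to show that $|L_1|\le k+1$. The leaf assignment contains a nogood. If this nogood blocks a vertex $z$, then no agreeing matching covers $z$, and so $L_1=\{z\}$.

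Otherwise it confines a set $U$ of $|I|+1$ variables to some $I\in\mathcal I$. For every $x\in L_1$, property (i) gives a matching of $U\setminus\{x\}$ into $I\cap X$. This forces $x\in U$ and $I\subseteq X$. Hence $|L_1|\le|U|\le k+1$. $\square$

**Theorem 3.** *For $1\le k<n$, the smallest search tree for $B_k$ or $R_k$ on PHP has size*

$$2^{E(n,k)\pm O(\log^2n)},$$

*with a constant independent of $k$. For $k=1$, its size is $4^n/n^{\Theta(\log n)}$.*

*Proof.* The upper bound follows from Lemma 2(a), since $E(n-1,k)\le E(n,k)$. The lower bound follows from Example 1 and Theorem 2, since these encodings have polynomially many propositions and

$$E(n,k)-E(n,k+1)\le E(k+1,k)=O(\log n).$$

For $k=1$, use Lemma 1(b) for the lower bound and Lemma 2(b) for the upper bound. $\square$

An error of order $\log^2 n$ is thus unavoidable in this formula. Table 1 shows the resulting bases. Hall intervals of size $o(n)$ leave the base at 4, and reducing it to 2 takes intervals that span half of all values.

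**Table 1.** The base $2^{E(n,k)/n}$ for $B_k$ and $R_k$ on PHP.

| $k/n$ | $\to0$ | $1/8$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|---|
| base | 4 | 3.36 | 2.83 | 2.75 | 2 | 1.75 |

Theorem 2 also covers the usual compact translations of $S$. Call an encoding of PHP *modular* if it is a union of sets of nogoods, one for each pigeon and one for each hole, with the following properties. Each set uses only the atoms $e(v,i)$ of its pigeon or hole, together with private auxiliary propositions. Each set is satisfiable whenever exactly one of these $e$-atoms is true.

**Corollary 1.** *Every decision tree for a modular encoding of PHP has size at least $4^n/n^{O(\log n)}$. If the cardinality constraints of $S$ are translated with the counters of Simons et al. (2002), its smallest search tree on PHP has size $4^n/n^{\Theta(\log n)}$.*

*Proof.* Treat each $e(v,i)$ as an edge proposition. For each vertex and each edge at it, fix a solution of the vertex's nogoods in which this edge has the only true $e$-atom. Use these solutions to attach the auxiliary propositions. Every nogood now blocks a vertex, so Theorem 2 applies with $\mathcal I=\emptyset$ and $k=0$. The counter translation is covered by also treating each body $\{e(v,i)\}$ as an edge proposition.

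For the upper bound, list the values in increasing order in each counter. The counter of $v$ then has an atom for each statement "one of $e(v,i),\dots,e(v,d)$ holds". We can branch on these atoms as in Lemma 2(b). Once the decisions restrict two variables to the value $i$, unit-propagation makes both of their atoms $e(\cdot,i)$ true, and the counter of $i$ gives a conflict. $\square$

In the *binary pigeonhole principle*, each pigeon is described by the bits of its hole. For every hole and every pair of pigeons, one nogood forbids both from taking that hole.

**Corollary 2.** *(a) If $n-1$ is a power of two, the smallest tree-like resolution refutation of the binary pigeonhole principle with $n$ pigeons and $n-1$ holes has size $4^n/n^{\Theta(\log n)}$.*

*(b) Let $n$ players each hold a private number in $[1,n-1]$. An optimal deterministic blackboard protocol that names two players with equal numbers uses between $2n-O(\log^2n)$ and $2n+O(\log n)$ bits in the worst case.*

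*Proof.* In (a), each bit is attached to its pigeon, and each nogood confines two pigeons to a singleton. In (b), the protocol is a tree that branches on properties of single players. The inputs that reach a leaf form a product set. Either this set is empty, so that a player is blocked, or the two named players are confined to the same singleton. Taking the leaf assignments as nogoods gives a local encoding. Both lower bounds thus follow from Theorem 2 with $k=1$.

For the upper bounds, use the balanced rounds of Lemma 2(b). In (a), they query the bits from the most significant one downwards. In (b), a round on $c$ values uses at most $c+1$ bits. $\square$

### 4.2 Arbitrary Domains

The full encodings $B$ and $R$ refute PHP without any search. This depends on the holes being consecutive.

**Example 3.** Take an *all-different* constraint on $n$ variables over $[1,n]$, encoded by $B$ or $R$ without rule (4). If the value $n$ is removed from all domains, unit-propagation finds a conflict. If the value $\lceil n/2\rceil$ is removed instead, every interval inside the common domain has at most $n/2$ elements. By Theorem 2 and Lemma 1(b), every search tree then has size at least $2^{n-O(\log^2n)}$.

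**Theorem 4.** *Take any of the encodings $B_k$, $R_k$, $B$ and $R$. Over all unsatisfiable all-different constraints on $n$ variables, with arbitrary domains and any number of values, the worst-case size of the smallest search tree is $4^n/n^{\Theta(\log n)}$.*

*Proof.* By Hall's theorem, some set of at most $n-1$ values is overfull. Lemma 2(b) gives the upper bound. For the lower bound, let every domain consist of the odd numbers in $[1,2n-3]$. The only intervals inside this set are singletons, so Theorem 2 applies with $k=1$. $\square$

Posting other sets in place of intervals does not help. Fix any non-empty family $\mathcal I$ of subsets of $[1,2n-2]$. A random set $X$ of $n-1$ of these values contains a given $I$ with probability at most $2^{-|I|}$. So some $X$ contains no member of $\mathcal I$ with more than $\lceil\log|\mathcal I|\rceil$ elements. By Theorem 2, an $\mathcal I$-local encoding with common domain $X$ needs decision trees of size $4^n/(|\mathcal I|^2\,n^{O(\log n)})$. A family chosen before the domains must be exponentially large to lower the base.

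### 4.3 Permutations

For *permutation*, rule (4) lets the solver look for an unused value as well as a repeated one. The worst-case exponent is half as large.

**Theorem 5.** *Take any of the encodings $B_k$, $R_k$, $B$ and $R$, including rule (4). Over all unsatisfiable permutation constraints on $n$ variables with arbitrary domains, the worst-case size of the smallest search tree lies between $2^{n-O(\log^2n)}$ and $O(2^n)$.*

*Proof.* By Hall's theorem, some set of $c$ values is overfull. The other $n-c$ values meet at most $n-c-1$ domains, so they form an underfull set. One of the two sets has at most $n/2$ elements. Lemma 2(b) or (c) gives the upper bound.

For the lower bound, let $s=\lceil n/2\rceil\ge2$. Give $s$ variables the $s-1$ even values in $[1,2s-1]$ as their domain. Give $s-1$ further variables the $s$ odd values. If $n$ is even, give the last variable the domain $\{n\}$. Theorem 1 applies with $q=2$. It yields a leaf, a set $L_1$ of variables from the first group, and a set $L_2$ of odd values. We claim that

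$$|L_1|+|L_2|\le s+2.\tag{8}$$

If the nogood at the leaf blocks a vertex, then $L_1$ or $L_2$ is a singleton, and (8) holds. Otherwise, by Example 1, it confines a set $U$ of $|I|+1$ variables to a set $I$ that is an interval or the complement of one.

Choose any $x_1\in L_1$ and $x_2\in L_2$. The matching from Theorem 1(i) sends $U\setminus\{x_1\}$ into $I\setminus\{x_2\}$. This forces $x_1\in U$ and $x_2\notin I$. Hence $L_1\subseteq U$ and $L_2\cap I=\emptyset$.

Now count within $[1,2s-1]$. The set $I$ contains at least $|L_1|-1$ even values, namely the partners of $L_1\setminus\{x_1\}$. It contains at most $s-|L_2|$ odd values. An interval has at most one more even value than odd values. The same holds for the complement of an interval, since $1$ and $2s-1$ are odd. Thus $|L_1|-1\le s-|L_2|+1$, which is (8).

By Lemma 1(b),

$$E(s,|L_1|)+E(s,|L_2|)\ge2\,(2s-|L_1|-|L_2|)\ge n-4.$$

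Theorem 1(ii) and the conversion of search trees into decision trees complete the proof. $\square$

## 5 Conclusions

We have determined, up to quasi-polynomial factors, the cost of optimal backtracking on the bound and range encodings for pigeon hole problems, and its worst case for unsatisfiable *all-different* and *permutation* constraints. Branching on bounds already attains these exponents. Further atoms that describe one variable or one value cannot improve them.

Three questions remain open. The first concerns learning. Unrestricted resolution refutes the pigeonhole principle in size $2^nn^{O(1)}$ (Buss and Pitassi 1998), so the base 4 does not carry over to that setting. The second concerns counters for intervals of two or more values. Their atoms are not local, and our lower bounds do not cover them. Finally, our argument for pigeon hole problems uses exactly one surplus pigeon. We do not know whether a large surplus allows domain splitting to beat the base 4.
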